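# Decentralized Errors-in-Variables Identification with Lost Samples: An Error Floor and the Communication That Removes It

Claude

*Autonomous unpublished manuscript*

**Abstract—** Agents measure overlapping subsets of the inputs and outputs of a stable linear system with Gaussian ARMA input over $t$ instants. The measurement noise is white and Gaussian with variance $\sigma^2\le1$, and each sample is lost independently with probability $q\le1/2$. We assume that the modified Yule–Walker equations are nondegenerate and can be assembled from local covariances, and that each agent's noiseless signals have a nonsingular spectrum. When $t$ and the communication budget of $b$ bits exceed a multiple of $\log(et/\sigma)$, the minimax mean square error for the input–output coefficients is of order $\sigma^2/t+q\sigma^2/(\sigma^2t+b)$, up to a factor $\log(e+q/\sigma^2)$. The lower bound covers all interactive protocols. Two consequences hold without the logarithmic factor. For $b=o(t)$ the error is asymptotically of order $(\sigma^2+q)/t$, which the exchange of local covariances attains. For $q\gg\sigma^2$, order $qt$ bits are necessary and sufficient for the centralized order $\sigma^2/t$.

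## I. INTRODUCTION

The signals of a large system are often recorded at many sites, none of which sees a complete system equation. Sending all records to one place may be too costly, so it matters how much accuracy is lost when the sites exchange only summaries.

Stanković, Stanković and Stipanović [1] proposed such a method for errors-in-variables systems. Each agent estimates covariances from its own noisy and intermittent measurements. The agents share these estimates by consensus and solve the modified Yule–Walker equations. The analysis in [1] concerns almost sure convergence. It does not ask whether other messages could give better accuracy.

We show that the answer depends on the intermittency. Without losses, the sampling errors of the different covariances come from one trajectory and cancel in the Yule–Walker equations, leaving a mean square error of order $\sigma^2/t$. When different agents lose different samples, the cancellation fails. A term $q/t$ appears, which better sensors do not reduce.

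Our main result is that, for Gaussian signals with nonsingular local spectra and independent losses, no protocol with $o(t)$ bits removes this term. When $q\gg\sigma^2$, centralized accuracy requires a constant number of bits per lost sample. If the Yule–Walker method is applicable, this many bits also suffice: the agents need only agree on which blocks of data to discard. For intermediate budgets a logarithmic factor remains between our bounds.

Estimation from separately compressed records has a long history, including the zero-rate theory for a fixed distribution [2], [3]. The closest converse known to us is that of Hadar, Liu, Polyanskiy and Shayevitz [4], for two parties estimating a correlation from unlimited complete samples. At correlation $1-\sigma^2$ their local bound has order $\sigma^4/b$. A bound of that size falls below the centralized error once $b>\sigma^2t$, so it cannot reveal the threshold $qt$. Rahmani, Yassaee and Aref [5] obtain worst-case bounds for covariance matrices with split coordinates, also from complete samples. Barnes, Han and Özgür [6] bound the Fisher information of interactive protocols when the agents hold independent samples. Regression from zero-filled covariances is studied in [7] without communication constraints. We know of no earlier bound giving the joint dependence on $q$, $\sigma$ and $b$.

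The proof reveals the lost positions gradually and derives a differential inequality for a conditional Fisher information. Differentiating an information quantity along an erasure probability is familiar from coding theory [8] and from [9]. The first estimate in Lemma 1(b) is essentially the Gaussian bound of [6]. The new step is Lemma 3.

Section II gives the model and two algorithms. Section III contains the lower and upper bounds.

## II. PROBLEM DEFINITION AND TWO ALGORITHMS

As in [1], consider stationary signals satisfying
$$A(z)y(s)=B(z)u(s),\qquad P(z)u(s)=Q(z)\varepsilon(s),\tag{1}$$
where $z$ is the backward shift, $y(s)\in\mathbb R^n$ and $u(s)\in\mathbb R^m$. The matrix $A(z)=I+A_1z+\dots+A_{\nu_a}z^{\nu_a}$ is diagonal, and $B(z)=B_1z+\dots+B_{\nu_b}z^{\nu_b}$. The input model is fixed, $P$ is stable, and $\varepsilon$ is Gaussian white noise.

The unknown vector $\theta$ consists of the coefficients of $A$ and $B$. It ranges over a closed ball $\Theta$ of positive radius on which $A$ is stable.

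Agent $i\in\{1,\dots,N\}$ has access to a set $S_i$ of components of $\zeta=(y,u)$. Its *record* consists of
$$I^{(i)}_l(s)\quad\text{and}\quad I^{(i)}_l(s)\big[\zeta_l(s)+\sigma w^{(i)}_l(s)\big],\qquad l\in S_i,\ 1\le s\le t.\tag{2}$$
The $w$'s are standard Gaussian, and the $I$'s are binary with $\Pr\{I=0\}=q$. All are independent of each other and of $\zeta$. Throughout, $0<\sigma\le1$ and $0\le q\le1/2$.

In a *$b$-bit protocol* the agents broadcast at most $b$ bits in total. The earlier bits determine who speaks next. Each bit may depend on the speaker's whole record and on the earlier bits, and randomization is allowed. Agent $i$ then computes $\hat\theta^{(i)}$ from its record and the transcript $\Pi$. Define
$$R=\inf_{b\text{-bit protocols}}\ \max_i\ \sup_{\theta\in\Theta}E\|\hat\theta^{(i)}-\theta\|^2 .$$
Real-time operation or a sparse network can only increase this risk. Conversely, a strongly connected network with reliable links can relay each broadcast bit in at most $N$ transmissions.

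Positive constants $c,C,C_0,C_1$ depend on the model, the sets $S_i$ and the integer $\mu$ below. They never depend on $t,b,\sigma,q$ or the protocol. The symbol $\asymp$ means equality up to such constants. The risk bounds are stated for
$$\min\{b,t\}\ge C_0\log(et/\sigma),\tag{3}$$
with $C_0$ sufficiently large.

Write the $j$-th system equation as $y_j(s)=\varphi_j(s)^T\theta_j$. Fix $\mu>\nu=\max(\nu_a,\nu_b)$, and let $\psi_j(s)$ collect $y_j(s-l)$ and $u(s-l)$ for $\nu<l\le\mu$. The modified Yule–Walker equations are
$$W_j=G_j\theta_j,\qquad W_j=E\{\psi_jy_j\},\quad G_j=E\{\psi_j\varphi_j^T\}.\tag{4}$$

Assign each entry of $W_j$ and $G_j$ to an agent that measures both factors. Given a set $\mathcal T$ of instants, that agent averages the corresponding product of its measurements (2) over $\mathcal T$. It clips the average to $[-t/\sigma,t/\sigma]$, rounds it to a multiple of $\sigma/t$, and broadcasts it. This takes at most $C\log(et/\sigma)$ bits in total. Every agent then minimizes $\sum_j\|\hat W_j-\hat G_j\theta_j\|^2$ over $\Theta$.

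*Algorithm 1:* Take $\mathcal T=\{\mu+1,\dots,t\}$. This is a fixed-horizon form of the covariance exchange in [1].

*Algorithm 2:* Form $M$ disjoint blocks of $L$ consecutive instants, where
$$M=\lfloor\min\{b/(2N),\,t/(2\mu)\}\rfloor,\qquad L=\min\{\lfloor t/M\rfloor,\lceil\mu/q\rceil\},$$
with $\mu/0=\infty$. For each block, each agent broadcasts one bit saying whether it lost a sample there. Let $\mathcal T$ consist of the blocks in which nobody lost a sample, omitting the first $\mu$ instants of each. If $\mathcal T$ is empty, output any point of $\Theta$.

## III. ACCURACY ANALYSIS

The following assumptions will be used.

A1) Every input–input pair and every output–input pair is contained in some $S_i$.

A2) Every $G_j$ has full column rank for all $\theta\in\Theta$.

A3) For all $i$ and all $\theta\in\Theta$, the spectral density of $(\zeta_l)_{l\in S_i}$ is positive definite on the unit circle.

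*Remark 1:* Assumption A1) is the coverage condition A4) of [1]. The upper bound uses only A1) and A2), and the lower bound uses only A3). Assumption A3) excludes exact linear relations among one agent's signals. It cannot simply be dropped, since an agent measuring everything needs no help. All three assumptions hold, for example, for
$$y(s)=\theta_1u_1(s-1)+\theta_2u_2(s-1),\qquad\|\theta-(1,1)^T\|\le\tfrac12,$$
with independent AR(1) inputs of coefficient $1/2$, with $\mu=2$, and with agents measuring $\{y,u_1\}$, $\{y,u_2\}$ and $\{u_1,u_2\}$.

We begin with the lower bound and assume A3). Let one coefficient $\vartheta$ of $B$ vary along a diameter of $\Theta$. The signals are affine in $\vartheta$. Hence the vector of noiseless values underlying the record of agent $i$ can be written as
$$v^{(i)}=H_i(\vartheta)\xi,$$
where $\xi$ is a finite-dimensional standard Gaussian vector. Put $D_i=dH_i/d\vartheta$.

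The eigenvalues of a block Toeplitz covariance matrix lie between the bounds of its spectral density. Stability, compactness and A3) therefore give
$$cI\preceq H_iH_i^T\preceq CI,\qquad\|D_i\|\le C,\qquad\dim v^{(i)}\le Ct.\tag{5}$$

Fix a deterministic $b$-bit protocol. The tuples of records that produce a transcript $\pi$ form a product set $\prod_i\mathcal A_{i,\pi}$, as follows by induction on the bits. These product sets partition the space of all tuples of records.

Let $q>0$. Give the samples of agent 1 independent uniform marks $U_k\in[0,1]$, with sample $k$ lost exactly when $U_k\le q$. For $0\le r\le q/2$, put
$$Z_r=\{k:U_k\le r\}.$$
Given $Z_r$, the other samples of agent 1 are lost independently with probability $q_r=(q-r)/(1-r)\ge q/2$. The set $Z_r$ is used only in the analysis; the protocol is unchanged.

Let $\alpha^{(i)}(v^{(i)})$ be the probability that record $i$ lies in $\mathcal A_{i,\pi}$, given $v^{(i)}$ and $Z_r$. It is a Gaussian convolution, so it is either identically zero or smooth and positive. For arbitrary vectors $v^{(1)},\dots,v^{(N)}$,
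$$\sum_\pi\prod_i\alpha^{(i)}(v^{(i)})=1.\tag{6}$$

Put $g^{(i)}=\nabla\log\alpha^{(i)}$, and omit the superscript for agent 1. Let $\alpha^{[k]}$ and $g^{[k]}$ denote $\alpha$ and $g$ with $Z_r$ replaced by $Z_r\cup\{k\}$. Neither depends on $v_k$. Define
$$x_k=\alpha^{[k]}/\alpha,\qquad\Delta_k=g^{[k]}-g,$$
with $\Delta_k=0$ if $\alpha^{[k]}\equiv0$. Then
$$\nabla x_k=x_k\Delta_k,\qquad\partial_kx_k=-x_kg_k.\tag{7}$$
Inside expectations, these functions are evaluated at the random triple $(\xi,Z_r,\Pi)$.

*Lemma 1:* For every $r\in[0,q/2]$:

(a) $g^{(i)}=\sigma^{-1}E\{w^{(i)}\mid\xi,Z_r,\Pi\}$ and $-\nabla^2\log\alpha^{(i)}\preceq\sigma^{-2}I$;

(b) $\sum_iE\|g^{(i)}\|^2\le2b/\sigma^2$ and $E\sum_k(1-x_k)_+^2\le4b/q$;

(c) $E\{g\mid\xi,Z_r\}=0$, and $E\{g\,g^{(i)T}\mid\xi,Z_r\}=0$ for $i\ne1$.

*Proof:* Differentiating the Gaussian convolution gives the formula for $g^{(i)}$ and
$$\nabla^2\log\alpha^{(i)}=\sigma^{-2}\big[\operatorname{Cov}(w^{(i)}\mid\xi,Z_r,\Pi)-I\big].$$
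This proves (a).

Given $(\xi,Z_r)$, conditioning further on $\Pi$ restricts the noises and losses of agent $i$ to an event of probability $\alpha^{(i)}$. The resulting law has relative entropy $\log(1/\alpha^{(i)})$ with respect to the original product law. Moreover,
$$\sum_iE\log(1/\alpha^{(i)})=H(\Pi\mid\xi,Z_r)\le b.$$
Relative entropy with respect to a product law is at least the sum of the marginal relative entropies. The Gaussian marginal contributes at least half its squared mean, which is $\sigma^2\|g^{(i)}\|^2/2$. A sample $k\notin Z_r$ of agent 1 has conditional loss probability $q_rx_k$, so its indicator contributes at least $q_r(1-x_k)_+^2/2$. For $k\in Z_r$ we have $x_k=1$. This proves (b).

For (c), differentiate (6) with respect to $v^{(1)}$, and then with respect to $v^{(i)}$. ∎

*Lemma 2:* Let $d=d(\xi)$ be a square integrable vector, and put
$$J(r)=E(d^Tg)^2,\qquad\Gamma(r)=E\sum_kx_k\|\Delta_k\|^2.$$
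Then $J$ is nondecreasing and absolutely continuous, $J\le E\|d\|^2/\sigma^2$, and
$$J'(r)\ge E\sum_kx_k(d^T\Delta_k)^2\ \text{ a.e.},\qquad\int_0^{q/2}\Gamma(r)\,dr\le\frac{2b}{\sigma^2}.\tag{8}$$

*Proof:* The bound on $J$ follows from Lemma 1(a) and Jensen's inequality.

Fix $\xi$ and $\pi$. For a set function $\Psi$, put
$$\mathcal L\Psi(Z)=(1-r)^{-1}\sum_k[\Psi(Z\cup\{k\})-\Psi(Z)].$$
Under the unconditional law of $Z_r$, we have $\frac d{dr}E\Psi(Z_r)=E\mathcal L\Psi(Z_r)$. Since $dq_r/dr=-(1-q_r)/(1-r)$, differentiating the product law of the remaining losses gives $\partial_r\alpha=-\mathcal L\alpha$. The same equation holds for $h=d^T\nabla\alpha$.

With $f=h/\alpha$ and the convention $0/0=0$, it follows that
$$
\begin{aligned}
(1-r)(\partial_r+\mathcal L)\frac{h^2}{\alpha}
&=\sum_k\Big[\frac{(h^{[k]})^2}{\alpha^{[k]}}-\frac{h^2}{\alpha}-2f(h^{[k]}-h)+f^2(\alpha^{[k]}-\alpha)\Big]\\
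&=\sum_k\alpha^{[k]}(d^T\Delta_k)^2.
\end{aligned}
$$
Average over $Z_r$ and integrate in $r$. Then multiply by $\prod_{i\ne1}\alpha^{(i)}$, sum over $\pi$, and average over $\xi$. Tonelli's theorem gives
$$J(r_2)-J(r_1)=\int_{r_1}^{r_2}\frac1{1-r}\,E\sum_kx_k(d^T\Delta_k)^2\,dr.$$
This proves the assertions about $J$. Summing this identity over the coordinate vectors $d$ and applying Lemma 1(b) at $r=q/2$ gives the bound on $\Gamma$. ∎

For $\Lambda\ge1$, choose a smooth function $\tau$, with all derivatives bounded, such that
$$\tau(x)=x\ \text{ for }|x|\le\Lambda,\qquad|\tau'|\le1,\qquad|\tau(x)|\le\min\{|x|,2\Lambda\}.$$

*Lemma 3:* Let $\|D\|\le C$ and $d_k=\tau((D\xi)_k)$. Then
$$J(0)\le CK,\qquad\text{where}\quad K=\frac1q\Big(t+\frac{\Lambda^2b}{\sigma^2}\Big).$$

*Proof:* a) We first set up integration by parts. Write $\xi=H_1^+v+\xi'$, where $\Sigma=H_1H_1^T$, $H_1^+=H_1^T\Sigma^{-1}$, and $\xi'$ is independent of $v=v^{(1)}$. From now on, derivatives in $v$ are taken with $(\xi',Z_r,\Pi)$ fixed.

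Given these variables, $v$ has density proportional to $e^\ell$, where
$$\ell=-\tfrac12v^T\Sigma^{-1}v+\sum_i\log\alpha^{(i)},\qquad\nabla\ell=-\Sigma^{-1}v+g+\sum_{i\ne1}(H_iH_1^+)^Tg^{(i)}.$$
By (5) and Lemma 1(a), we have $-\nabla^2\ell\preceq C\sigma^{-2}I$. The Jacobian $\nabla d$ has operator norm at most $C$. Also,
$$E\sum_k\big[1+d_k^2g_k^2+d_k^2(\partial_k\ell)^2\big]\le CqK.\tag{9}$$
To obtain (9), use $|d_k|\le2\Lambda$ and Lemma 1(b) for the terms containing a $g^{(i)}$. For the terms containing $\Sigma^{-1}v$, use $|d_k|\le|(D\xi)_k|$ and Gaussian fourth moments.

For a vector field $V$, put $\delta(V)=\operatorname{div}V+V^T\nabla\ell$. Integration by parts gives the standard identities
$$E\{\phi\,\delta(V)\}=-E\{V^T\nabla\phi\},\qquad E\delta(V)^2=E\{-V^T(\nabla^2\ell)V+\operatorname{tr}[(\nabla V)^2]\}.\tag{10}$$
The second follows by taking $\phi=\delta(V)$ and integrating by parts once more.

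There are no boundary terms for the fields used below. Indeed, for each nonzero $\alpha^{(i)}$ or $\alpha^{[k]}$, the negative logarithm grows at most quadratically. The conditional moments of the noise, and hence all logarithmic derivatives, therefore grow at most polynomially, while $e^\ell$ has Gaussian decay.

b) Put $f=d^Tg$. By Lemma 1(c), every term of $\delta(d)$ other than $d^Tg$ is orthogonal to $f$. Thus $J=E\{f\delta(d)\}$. Set
$$\kappa_k=(1-x_k)_+^3,\qquad\chi_k=1-\kappa_k,\qquad V_k=d_k\kappa_k,$$
$$\delta_k=\partial_k(d_k\chi_k)+d_k\chi_k\partial_k\ell.$$
Then
$$J=E\{f\delta(V)\}+\sum_kE\{f\delta_k\}.\tag{11}$$
The first term concerns samples for which the transcript makes a loss unlikely; Lemma 1(b) shows that there are few of these. The second concerns samples that could still have been lost.

c) By (7), $\|\nabla\kappa_k\|^2\le9x_k\|\Delta_k\|^2$. Consequently,
$$E\|\nabla V\|_F^2\le C(t+\Lambda^2\Gamma).$$
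Lemma 1(b) gives $E\|V\|^2\le16\Lambda^2b/q$. The second identity in (10) and the Cauchy–Schwarz inequality yield
$$|E\{f\delta(V)\}|\le C\sqrt{J\,(K+\Lambda^2\Gamma)}.\tag{12}$$

d) We have $\chi_k\le\min\{1,3x_k\}\le\sqrt{3x_k}$. By (7), $|\partial_k\chi_k|\le3\sqrt{x_k}\,|g_k|$. Hence
$$\delta_k^2\le Cx_k\big[1+d_k^2g_k^2+d_k^2(\partial_k\ell)^2\big].$$
In particular, indices with $\alpha^{[k]}\equiv0$ contribute nothing. For the others, write $f=d^Tg^{[k]}-d^T\Delta_k$. By (8), (9) and the Cauchy–Schwarz inequality,
$$\Big|\sum_kE\{(d^T\Delta_k)\delta_k\}\Big|\le C\sqrt{qKJ'}.\tag{13}$$

Since $g^{[k]}$ does not depend on $v_k$, the first identity in (10) gives
$$\sum_kE\{(d^Tg^{[k]})\delta_k\}=-E\sum_kd_k\chi_k(\partial_kd)^T(g+\Delta_k).$$
Using $\|\nabla d\|\le C$ and $E\|d\|^2\le Ct$, the absolute value of this sum is at most
$$C\sqrt{t\,E\|g\|^2}+C\sqrt{t\,\Gamma}\le C(K+\Gamma).\tag{14}$$

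e) Insert (12)–(14) into (11) and absorb the factor $\sqrt J$ into the left side. For almost every $r$,
$$J\le C\big(K+\Lambda^2\Gamma+\sqrt{qKJ'}\big).$$
By (8), $\int_0^{q/2}\Lambda^2\Gamma\,dr\le2qK$. Thus $\Lambda^2\Gamma\le8K$ on a set of measure at least $q/4$. Almost everywhere on that set,
$$J\le C_1K+C_1\sqrt{qKJ'}.$$

If $J(0)\le2C_1K$, the lemma holds. Otherwise, since $J$ is nondecreasing,
$$-(1/J)'=J'/J^2\ge\frac1{4C_1^2qK}$$
on that set, and $-(1/J)'\ge0$ elsewhere. Integration gives $1/J(0)\ge1/(16C_1^2K)$. ∎

*Theorem 1:* Let A3) and (3) hold, and put $\lambda=\log(e+qt/b)$. Then
$$R\ge c\Big[\frac{\sigma^2}t+\frac{q\sigma^2}{\sigma^2t+b\lambda}\Big].\tag{15}$$
The bound holds even if only one coefficient of $B$ is unknown and only one agent must estimate it.

*Proof:* a) Consider a deterministic protocol and take $r=0$. The transcript probabilities are $p_\pi(\vartheta)=E\prod_i\alpha^{(i)}(H_i\xi)$. Differentiating,
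$$\frac{p_\pi'}{p_\pi}=E\Big\{\sum_i(D_i\xi)^Tg^{(i)}\,\Big|\,\Pi=\pi\Big\}.\tag{16}$$
The Fisher information $F$ of $\Pi$ therefore satisfies
$$F\le N\sum_iE\big[(D_i\xi)^Tg^{(i)}\big]^2.$$
Lemma 1(a), which also holds for $q=0$, gives $F\le Ct/\sigma^2$.

For $q>0$, split $D_1\xi=d+(D_1\xi-d)$, with $d$ as in Lemma 3. The Gaussian tail bound gives $E\|D_1\xi-d\|^2\le Cte^{-c\Lambda^2}$. Taking $\Lambda^2$ to be a large constant times $\lambda$ makes this at most $Cb/q$.

Apply Lemma 3 to $d$, and the first bound of Lemma 2 to the remainder. Any agent can play the role of agent 1, so
$$F\le C\min\Big\{\frac t{\sigma^2},\ \frac{\sigma^2t+b\lambda}{q\sigma^2}\Big\}.\tag{17}$$

b) Give $\vartheta$ the cosine-squared prior on its interval. By the van Trees inequality [10], every estimator based on $\Pi$ has Bayes risk at least $(\sup_\vartheta F+F_0)^{-1}$, where the constant $F_0$ is the Fisher information of the prior. The inequality applies because each $p_\pi$ is either identically zero or smooth and positive. The minimum in (17) is at least one, so (15) follows for such estimators. Conditioning on the random seeds extends it to randomized protocols.

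An agent may also use its own record. In that case, let it project its estimate onto the interval, round it to accuracy $\sigma/t$, and append it to $\Pi$. By (3), the new transcript has at most $2b$ bits, which changes (17) by at most a factor of two. The squared rounding error is at most $\sigma^2/t^2$, which is negligible in (15) when $C_0$ is large. ∎

*Theorem 2:* Let A1), A2) and (3) hold. Both algorithms use at most $b$ bits. Their mean square errors are at most
$$C\,\frac{\sigma^2+q}t\qquad\text{and}\qquad C\Big(\frac{\sigma^2}t+\frac{q\sigma^2}b\Big),$$
respectively. Consequently,
$$R\le C\Big[\frac{\sigma^2}t+\frac{q\sigma^2}{\sigma^2t+b}\Big].\tag{18}$$

*Proof:* The bit counts follow from (3) and $NM\le b/2$. Let $\mathcal B$ be the event that the smallest singular value of some $\hat G_j$ is below a small constant. Since $\hat\theta$ minimizes the residual and $\Theta$ is bounded,
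$$E\|\hat\theta-\theta\|^2\le C\sum_jE\|\hat W_j-\hat G_j\theta_j\|^2+C\Pr(\mathcal B).\tag{19}$$
This also holds conditionally on the losses. The averages have bounded fourth moments, so clipping and rounding contribute at most $C\sigma^2/t^2$.

a) Each entry of $\hat W_j-\hat G_j\theta_j$ is an average over $\mathcal T$ of linear combinations of products. The two factors of each product belong to different instants.

In Algorithm 1, the conditional mean of the summand given $\zeta$ is therefore an entry of
$$(1-q)^2\psi_j(s)\big[y_j(s)-\varphi_j(s)^T\theta_j\big]=0.$$
Summands more than $\mu$ instants apart are conditionally independent. Each product differs from its noiseless value by a variable of mean square at most $C(\sigma^2+q)$, and the noiseless values cancel. The first term of (19) is thus at most $C(\sigma^2+q)/t$.

In Algorithm 2, condition also on the losses. Every sample used is present, so the same argument gives $C\sigma^2/|\mathcal T|$.

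b) Given the losses, an entry of $|\mathcal T|\hat G_j$ before rounding is a quadratic form in a standard Gaussian vector. Its matrix has bounded norm and rank at most $2|\mathcal T|$. By diagonalization and Bernstein's inequality, the entry of $\hat G_j$ lies within any fixed distance of its conditional mean, except with probability $Ce^{-c|\mathcal T|}$.

That mean is the entry of $G_j$ times the fraction of available products. The fraction equals one in Algorithm 2. In Algorithm 1, the bounded differences inequality shows that it is close to $(1-q)^2\ge1/4$, except with probability $Ce^{-ct}$. By A2) and compactness, $\Pr(\mathcal B)\le Ce^{-ct}$ for Algorithm 1. For Algorithm 2 its conditional probability is at most $Ce^{-c|\mathcal T|}$.

c) In Algorithm 2 we have $L\ge2\mu$ and $qL\le\mu+1$. The blocks are therefore free of losses independently, each with probability at least $(1-q)^{N(n+m)L}\ge c$. Except with probability $e^{-cM}$,
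$$|\mathcal T|\ge cML\ge c'\min\{t,b/q\}.$$
On the exceptional event we use the boundedness of $\Theta$. By (3), all the exponential terms are at most $C\sigma^2/t$.

This proves the two error bounds. Choosing the better algorithm gives (18). ∎

The two theorems combine into the final result.

*Theorem 3:* Let A1)–A3) and (3) hold, and put $\rho=\log(e+q/\sigma^2)$.

(a) The bounds (15) and (18) differ by a factor of at most $C\rho$.

(b) If $b\le\sigma^2t/\rho$, then $R\asymp(\sigma^2+q)/t$, and Algorithm 1 attains this order. For fixed $\sigma$ and $q$, this covers every budget $b=o(t)$ satisfying (3), once $t$ is large.

(c) If $b\ge qt$, then $R\asymp\sigma^2/t$, and Algorithm 2 attains this order.

(d) For every $\gamma>0$ there is $c_\gamma>0$ such that, whenever $\sigma^2\le c_\gamma q$, the bound $R\le\gamma\sigma^2/t$ requires $b\ge c_\gamma qt$.

*Proof:* The function $b\mapsto b\lambda=b\log(e+qt/b)$ is increasing. Hence $b\lambda\le\rho\sigma^2t$ when $b\le\sigma^2t$, while $\lambda\le\rho$ when $b\ge\sigma^2t$. This proves (a).

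If $b\le\sigma^2t/\rho$, then
$$b\lambda\le\frac{\sigma^2t}\rho(\rho+\log\rho)\le2\sigma^2t,$$
which proves (b). Part (c) follows directly from Theorems 1 and 2.

Under the hypotheses of (d), with $c_\gamma$ small enough, (15) gives
$$b\lambda\ge(c/\gamma)qt-\sigma^2t\ge\frac{c}{2\gamma}\,qt.$$
Thus $x=b/(qt)$ satisfies $x\log(e+1/x)\ge c/(2\gamma)$, which bounds $x$ away from zero. ∎

*Remark 2:* The order $\sigma^2/t$ is also the centralized minimax order. Even with $\xi$ revealed, the pooled records have Fisher information at most $\sum_iE\|D_i\xi\|^2/\sigma^2\le Ct/\sigma^2$. A fusion center attains this order by simulating Algorithm 2 with $b=t$. The expected number of lost samples is $qt\sum_i|S_i|$, so parts (c) and (d) give a price of order one bit per lost sample.

*Remark 3:* In [1], each required product must be available with certainty at least once in every interval of some fixed length. Such a guarantee does not by itself remove the floor.

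Give the agents, cyclically, windows of $\mu+1$ instants in which the agent concerned loses nothing. Separate the windows by a sufficiently long fixed gap. Let $H_*$ and $D_*$ collect the rows of the $H_i$ and $D_i$ belonging to these protected samples. By A3) and the exponential decay of covariances, $H_*H_*^T\succeq cI$. Hence $T=H_*^+D_*$ has bounded norm and rank at most $Ct$.

Gaussian integration by parts shows that the sum in (16) can be replaced by
$$\xi^TT\xi-\operatorname{tr}T+\sum_i\big((D_i-H_iT)\xi\big)^Tg^{(i)}.$$
The centered quadratic form has variance at most $Ct$. The protected rows of $D_i-H_iT$ vanish, so $d_k=0$ at protected samples. Lemmas 1–3 then apply with marks placed only on the other samples, and (15) follows as before. The upper bound also persists, since agents can discard protected samples at random.

*Remark 4:* The recursion in [1] transmits real numbers at every instant, so it is not itself a protocol with a finite bit budget. Theorem 1 applies to every finite-bit implementation of it. It also applies to every method based on $o(t/\log t)$ local statistics of $O(\log t)$ bits each, even if they are nonlinear and chosen interactively. Under A1)–A3), no such method improves asymptotically on the exchange of covariances by more than a constant factor.
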